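\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Exact capacities and basins of sparse memories]{Exact capacities and basins of attraction of higher-order associative memories for sparse patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\"owe and Vermet showed that the Amari and Willshaw networks of fixed interaction order $n$ keep a prescribed sparse pattern stable when $\alpha N^n/(\log N)^n$ patterns are stored and $\alpha$ is small.

For $n\ge3$ we find the exact range of parameters in which a pattern attracts every input obtained from it by a given number of adversarial deletions and insertions. In this range all patterns of typical size do so simultaneously. The error-free case gives the critical value of $\alpha$. We solve the same problem for growing orders up to $\kappa\log N$, $\kappa<1$.

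We also optimize over all thresholds, which changes the order of the capacity. For fixed $n\geq3$, Amari's model can store $M$ patterns if and only if $M=o(N^n/(\log N)^{n-1/2})$. The Gripon--Berrou model with $l$ blocks of size $c\sim\log l$ has the sharp capacity $(n-1)c^n\log l$.
\end{abstract}

\maketitle

\section{Introduction}

An associative memory in the sense of Hopfield \cite{Hop82} should keep its stored patterns fixed and restore them from corrupted inputs. Its capacity depends on which of these tasks is required, and on whether the errors are random or chosen by an adversary. For the Hopfield model, see \cite{MPRV87} for random errors and \cite{KP88} for worst-case errors.

For patterns with about $\log N$ active neurons out of $N$, the standard models are those of Willshaw \cite{WBL69} and Amari \cite{Ama89}. A block-structured relative is due to Gripon and Berrou \cite{GB11}. With pair interactions they store of the order of $N^2/(\log N)^2$ patterns and correct random erasures \cite{GHLV16}. Sharp constants in this pairwise setting are discussed in \cite{GHLV16,HL17}.

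Interactions of higher order raise the capacity for dense patterns \cite{New88,KH16,DHLUV17}. L\"owe and Vermet \cite{LV26} carried this mechanism over to the sparse models, and theirs is the closest earlier work. Their main theorem says that, for fixed order $n$ and threshold $\gamma(\log N)^{n-1}$ with $\gamma<1$, a prescribed pattern among $\alpha N^n/(\log N)^n$ is stable if $\alpha<\alpha_0(n,\gamma)$. They prove similar lower bounds for $n=\kappa\log N$ and for the Gripon--Berrou (GB) model. They give no upper bounds, and they leave aside simultaneous stability and error correction.

The purpose of this paper is to settle these questions for their Amari and Willshaw models of order $n\ge3$. Suppose that an adversary may switch off $a\log N$ active neurons and switch on $b\log N$ inactive ones. We show that Amari's model restores all patterns of typical size from all such inputs if
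\[
\alpha(1+b)^{n-1}+b^{n-1}<\gamma<(1+\alpha)(1-a)^{n-1}.
\]
If either inequality is strictly reversed, recovery fails even for one prescribed pattern and with any number of iterations. In particular, the optimal value of $\alpha_0(n,\gamma)$ is $\gamma$. We obtain equally sharp conditions for growing order. We also show that the scales in \cite{LV26} are not the largest possible. For fixed $n$, the best threshold gains a factor of any order below $\sqrt{\log N}$ in Amari's model, a factor $\frac12\log\log N$ in the Willshaw model and a factor $(n-1)\log l$ in the GB model, and no threshold gains more.

Several ideas come from earlier work. That fluctuations of the pattern size limit the capacity was observed for pair interactions by Nadal \cite{Nad91} and Brunel \cite{Bru94}. Our concentration bound is the usual one for balls in bins \cite{JP83,DR98}. The function $\Gamma$ used for growing order is taken from \cite{LV26}. The GB result is a covering threshold of the kind known for random designs and arrays \cite{GJ96,GSS96}; compare also \cite[Theorem~3.1]{GHLV16}.

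Section~2 recalls the models, Section~3 states the results, and Section~4 proves them.

\section{The models}

The models are those of \cite{LV26}. We write
\[
L=\log N,\qquad p=L/N,\qquad r=n-1,
\]
and identify a configuration with its set of active neurons. In the Amari and Willshaw models the patterns $\xi^1,\dots,\xi^M\subset[N]=\{1,\dots,N\}$ are independent, and each contains every neuron independently with probability $p$. Updates are synchronous. We write \emph{whp} for ``with probability tending to one''.

\subsection{Amari's models}
Put $\phi(x)=x$. The letter $e$ as an index always denotes a set of $n$ neurons. The weights, the fields and the dynamics with threshold $h$ are
\begin{equation}\label{eq:model}
\begin{gathered}
W_e=\phi\bigl(\#\{\mu:e\subset\xi^\mu\}\bigr),\qquad
Z_i(\sigma)=\sum_{e:\ i\in e\subset\sigma\cup\{i\}}W_e,\\
T(\sigma)=\{i:\ r!\,Z_i(\sigma)>h\}.
\end{gathered}
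\end{equation}
The factor $r!$ appears because \cite{LV26} sums over ordered tuples. The map $T$ is monotone: $\sigma\subset\sigma'$ implies $T(\sigma)\subset T(\sigma')$.

\subsection{Willshaw models}
These are given by \eqref{eq:model} with $\phi(x)=\min(x,1)$. To treat both models together, we introduce the load $\lambda=Mp^n$ and set
\[
\bigl(m(\lambda),g(\lambda)\bigr)=
\begin{cases}
(\lambda,\,1)&\text{in Amari's model},\\
(1-e^{-\lambda},\,e^{-\lambda})&\text{in the Willshaw model}.
\end{cases}
\]
Asymptotically, $m$ is the mean of a weight, and $g$ is its mean increase when one more pattern uses it.

\subsection{GB models}
There are $l$ blocks of $c\sim\log l$ neurons. Each of $M$ independent messages picks one neuron in every block, uniformly and independently. A set of $n$ neurons has weight $1$ if it lies in some message, and weight $0$ otherwise. With $Z_i$ as in \eqref{eq:model}, the dynamics is $T(\sigma)=\{i:Z_i(\sigma)>h\}$.

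\section{Storage capacities}

For $a,b\in[0,1)$ let
\[
\mathcal B_{a,b}(\xi)=\{\sigma:\ |\xi\setminus\sigma|\le aL,\ |\sigma\setminus\xi|\le bL\}.
\]
We call $\xi$ \emph{$(a,b)$-attracting} if every $\sigma\in\mathcal B_{a,b}(\xi)$ satisfies $T^t(\sigma)=\xi$ for all large $t$. The errors may thus depend on all stored patterns. Being $(0,0)$-attracting is the same as being a fixed point.

A pattern is \emph{typical} if $\bigl||\xi|-L\bigr|\le L^{2/3}$. Whp $\xi^1$ is typical, and so are all but $o(M)$ of the patterns. Simultaneous statements need some restriction on the size. Indeed, if $M\ge N$, then whp some pattern consists of a single neuron. That neuron has field $0$ and all other fields are nonnegative, so no threshold makes this pattern stable.

We begin with fixed interaction order.

\begin{theorem}\label{thm:fixed}
Consider the Amari or the Willshaw model with fixed $n\ge3$. Fix $\alpha,\gamma>0$ and $a,b\in[0,1)$, and let
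\[
M=\Bigl\lfloor\alpha\frac{N^n}{(\log N)^n}\Bigr\rfloor,\qquad h=\gamma(\log N)^{n-1}.
\]
If
\begin{equation}\label{eq:cond}
m(\alpha)(1+b)^{r}+g(\alpha)\,b^{r}<\gamma<\bigl(m(\alpha)+g(\alpha)\bigr)(1-a)^{r},
\end{equation}
then whp all typical patterns are simultaneously $(a,b)$-attracting. Recovery takes one step if $n\ge4$, and at most two steps if $n=3$. If one of the inequalities in \eqref{eq:cond} is strictly reversed, then whp $\xi^1$ is not $(a,b)$-attracting.
\end{theorem}

The case $a=b=0$ gives the optimal constants in Theorem~3.1 and Corollary~3.2 of \cite{LV26}. They do not depend on $n$.

\begin{corollary}
Let $n\ge3$ and $0<\gamma<1$, with $M$ and $h$ as above. Put $\alpha_c=\gamma$ in Amari's model and $\alpha_c=-\log(1-\gamma)$ in the Willshaw model. If $\alpha<\alpha_c$, then whp all typical patterns are fixed points. If $\alpha>\alpha_c$, then whp $T(\xi^1)\ne\xi^1$.
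\end{corollary}

In Amari's model with $a=b=0$, condition \eqref{eq:cond} reads $\alpha<\gamma<1+\alpha$, so every $\alpha$ is admissible for a suitable threshold. The next theorem finds the true limit, for fixed and growing order alike. Let $\Phi$ be the standard normal distribution function, and let
\[
P^*_N=\sup_{h\in\mathbb R}\PP\bigl(T(\xi^1)=\xi^1\bigr).
\]

\begin{theorem}\label{thm:opt}
Fix $\kappa<1$. Let $n=n(N)$ and $M=M(N)\ge1$ be any sequences with $3\le n\le\kappa L$. In the Amari and Willshaw models,
\[
P_N^*=2\Phi\Bigl(\frac{\Delta}{2s}\Bigr)-1+o(1),
\]
where
\[
\Delta=\log\Bigl(1+\frac{g(\lambda)}{m(\lambda)}\Bigr),\qquad s=\sqrt L\,\log\frac{L}{L-r}.
\]
\end{theorem}

For fixed $n$ we have $s\sim r/\sqrt L$, and substitution gives the following.

\begin{corollary}
Let $n\ge3$ be fixed.
\begin{enumerate}
\item In Amari's model, $P_N^*\to1$ if and only if $M=o(N^n/L^{n-1/2})$. If $M\sim\beta N^n/L^{n-1/2}$ with $\beta>0$, then $P_N^*\to2\Phi(1/(2r\beta))-1$.
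\item In the Willshaw model, write $M=(\frac12\log L+x_N)N^n/L^n$. Then $P_N^*\to1$ if and only if $x_N\to-\infty$. If $x_N\to x$, then $P_N^*\to2\Phi(e^{-x}/(2r))-1$.
\end{enumerate}
\end{corollary}

Next we determine the basins for growing order. Let $n\to\infty$ with $n/L\to\kappa\in[0,1)$, and put
\[
\Gamma(x)=\exp\int_0^1\log(x-\kappa u)\,du,\qquad x\ge\kappa.
\]
This function is continuous and strictly increasing, with $\Gamma(\kappa)=\kappa/e$. For $\kappa=0$ it is $\Gamma(x)=x$. For fixed $\alpha,\gamma>0$ we take
\begin{equation}\label{eq:growpar}
M=\lfloor\alpha^{r}p^{-n}\rfloor,\qquad h=(\gamma L)^{r}.
\end{equation}
When $n=\kappa L$, these are the parameters of \cite[Theorem~3.4]{LV26}, and the constant $\gamma_\kappa$ there equals $\Gamma(1)$.

\begin{theorem}\label{thm:grow}
Consider the Amari or the Willshaw model with $n\to\infty$, $n/L\to\kappa\in[0,1)$ and \eqref{eq:growpar}.
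\begin{enumerate}
\item Let $\kappa/e<\gamma<\Gamma(1)$, $a\in[0,1-\kappa)$ and $b\in[0,1)$. Let $\mathcal A_1$ be the event that $\xi^1$ is $(a,b)$-attracting, and $\mathcal A_2$ the event that all typical patterns are. For $\theta\in\{1,2\}$, if
\begin{equation}\label{eq:condgrow}
\max\{\alpha\Gamma(1+b),\ \Gamma(\theta\kappa+b)\}<\gamma<\Gamma(1-a),
\end{equation}
then $\mathcal A_\theta$ holds whp, with recovery in one step. If one of the two inequalities is strictly reversed, then $\PP(\mathcal A_\theta)\to0$.
\item Let $0<\gamma<\kappa/e$ and $\alpha_c=\kappa e^{-1-1/\kappa}/\Gamma(1)$. Then $\PP(T(\xi^1)=\xi^1)$ tends to $1$ if $\alpha<\alpha_c$, and to $0$ if $\alpha>\alpha_c$.
\end{enumerate}
\end{theorem}

\begin{rem}
In part (1), the critical value for the stability of $\xi^1$ is $\alpha=\gamma/\Gamma(1)$. For $\kappa>0$ the critical value therefore jumps by the factor $e^{1/\kappa}$ at $\gamma=\kappa/e$. Stability of all typical patterns has the further threshold $\gamma=\Gamma(2\kappa)=4\kappa/e$. It fails throughout the range of part (1) when $\kappa\ge1/2$.
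\end{rem}

Finally we consider the GB model. Theorems~3.3 and 3.7 of \cite{LV26} give the stability of one message for $M=\alpha c^n$ with $\alpha<1$.

\begin{theorem}\label{thm:GB}
Consider the GB model with $2\le n=O(\log l)$, and fix $\eps\in(0,1)$. If $M\le(1-\eps)\,r c^n\log l$ and $h=\binom{l-1}{r}-1$, then whp all $M$ messages are fixed points. If $M\ge(1+\eps)\,rc^n\log l$, then whp no threshold makes $\xi^1$ a fixed point.
\end{theorem}

\section{Proofs}

Until the proof of Theorem~\ref{thm:GB} we work with the Amari and Willshaw models and $3\le n\le L$. Unless stated otherwise, we condition on $\xi^1=S$ for a typical set $S$. All estimates are uniform in $S$, and $N$ is large.

We first prove three lemmas. Fix $U\subset[N]$ with $n\le|U|\le3L$, and put
\[
X_\nu=|\xi^\nu\cap U|,\qquad C_e=\#\{\nu\ge2:\ \xi^\nu\cap U=e\}\quad(e\subset U).
\]
The $C_e$ are coordinates of a multinomial vector, and each has law $\mathrm{Bin}(M-1,q)$ with $q=p^n(1-p)^{|U|-n}$. Both $(M-1)q$ and $-(M-1)\log(1-q)$ equal $\lambda(1+O(Lp))+O(p^n)$. The function $m$ is increasing, concave and $1$-Lipschitz, with $m(0)=0$. Hence in both models
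\begin{equation}\label{eq:mean}
\EE\phi(C_e)=m(\lambda)\bigl(1+O(Lp)\bigr)+O(p^n).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\Sigma=\sum_ew_eY_e$ with constants $w_e\in[0,1]$, where either $Y_e=\phi(C_e)$ for all $e$, or $Y_e=\one\{C_e=0\}$ for all $e$. Then, for $x>0$,
\[
\PP(|\Sigma-\EE\Sigma|\ge x)\le2\exp\Bigl(-\frac{x^2}{2\EE\Sigma+x}\Bigr).
\]
The same holds for $Y_e=\phi(C_e+z_e)$ with constants $z_e\in\{0,1\}$.
\end{lemma}

\begin{proof}
Multinomial vectors are negatively associated \cite{JP83}. In particular, $\EE\prod f_e(C_e)\le\prod\EE f_e(C_e)$ if the functions $f_e\ge0$ are all nondecreasing or all nonincreasing. In the first two cases each $Y_e$ is binomial or Bernoulli. So for real $t$, by convexity,
\[
\EE\exp(t\Sigma)\le\prod_e\exp\bigl((\exp(tw_e)-1)\EE Y_e\bigr)\le\exp\bigl((\exp(t)-1)\EE\Sigma\bigr).
\]
This is the Poisson bound, and the usual Chernoff argument gives the claim. In the last case, $\phi(C_e+1)$ equals $1+C_e$ or $1$. Thus $\Sigma$ is a nonnegative constant plus a sum of the first kind.
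\end{proof}

Let $\widetilde Z_i$ denote the field computed from $\xi^2,\dots,\xi^M$ alone.

\begin{lemma}\label{lem:field}
Let $i\in U$, $K=\binom{|U|-1}{r}$, $m=m(\lambda)$ and $g=g(\lambda)$. For $N$ larger than an absolute constant, with probability at least $1-N^{-4/3}$,
\[
|\widetilde Z_i(U)-mK|\le10\bigl(\sqrt{mgKL}+L\bigr)+N^{-1/5}mK.
\]
On this event the same bound holds for $|Z_i(U)-mK|$ if $i\notin S$, and for $|Z_i(U)-(m+g)K|$ if $U\subset S$.
\end{lemma}

\begin{proof}
We have $V\le\widetilde Z_i(U)\le V+R$, where
\[
V=\sum_{e\ni i}\phi(C_e),\qquad R=\sum_{\nu\ge2}R_\nu,\qquad
R_\nu=\binom{X_\nu-1}{r}\one\{i\in\xi^\nu,\,X_\nu>n\}.
\]
By \eqref{eq:mean} and $Kp^n\le p$, we have $\EE V=mK+O(LpmK)+o(1)$. Take $\Sigma=K-V$ in the Willshaw model with $m>1/2$, and $\Sigma=V$ otherwise. Then $\EE\Sigma\le2mgK+O(LpmK)+o(1)$. Lemma~\ref{lem:conc} with $x=2\sqrt{L\,\EE\Sigma}+2L$ shows that, with probability at least $1-2N^{-2}$,
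\[
|V-mK|\le3\sqrt{mgKL}+4L+O(LpmK).
\]

For $j\ge1$, the event $\{i\in\xi^\nu,\ X_\nu=n+j\}$ has probability at most $Kp^n(3Lp)^j$. On it $R_\nu=\binom{r+j}{r}\in[n,n^j]$. Hence $R(R-n)\ge0$, and $j=1$ does not contribute to $R_\nu(R_\nu-n)$. By independence,
\begin{align*}
\EE[R(R-n)]&\le(\EE R)^2+\sum_\nu\EE[R_\nu(R_\nu-n)]\\
&\le\Bigl(\lambda K\sum_{j\ge1}(3Lpn)^j\Bigr)^2+\lambda K\sum_{j\ge2}(3Lpn^2)^j\\
&\le(1+\lambda K)^2N^{-2+o(1)}.
\end{align*}
By Markov's inequality, $R\le n+N^{-1/4}(1+\lambda K)$ except with probability at most $N^{-3/2+o(1)}$. This proves the bound whenever $\lambda\le(1+L)m$, which covers Amari's model and the Willshaw model with $\lambda\le L$. In the remaining case the upper bound follows from $\widetilde Z_i(U)\le K\le(1+2/N)mK$.

If $i\notin S$, then $Z_i=\widetilde Z_i$. If $U\subset S$, then $Z_i(U)$ equals $K+\widetilde Z_i(U)$ in Amari's model and $K$ in the Willshaw model. This gives the last assertion.
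\end{proof}

The third lemma will limit the overlaps that an adversary can create.

\begin{lemma}\label{lem:excess}
Fix $\eps\in(0,1)$ and an integer $J\ge0$, and put
\[
D_J(U)=\sum_{\nu\ge2}(X_\nu-n)\one\{X_\nu>n+J\}.
\]
If $\lambda\binom{|U|}{n}\le N^{\eps(J+1/2)}$ and $N\ge N_0(\eps,J)$, then $\PP(D_J(U)\ge x)\le2N^{-(1-\eps)x}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
We have $\PP(X_\nu=n+j)\le\binom{|U|}{n}p^n(3Lp)^j$. With $z=N^{1-\eps}$, independence gives
\[
\EE z^{D_J(U)}\le\exp\Bigl(\lambda\binom{|U|}{n}\sum_{j>J}(3L^2N^{-\eps})^j\Bigr)\le2.
\]
Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Write $m=m(\alpha)$ and $g=g(\alpha)$. For $i\in U$ and $P\subset U$ define
\[
F_i(U,P)=\sum_{e:\ i\in e\subset U}\phi\bigl(C_e+\one\{e\subset P\}\bigr),
\]
where the $C_e$ are taken with respect to $U$. By \eqref{eq:mean},
\begin{equation}\label{eq:meanF}
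r!\,\EE F_i(U,P)=m|U|^r+g|P|^r\one\{i\in P\}+o(L^r).
\end{equation}

Assume \eqref{eq:cond}. We show that the conclusion fails for $S$ with probability at most $\exp(-c_0L^2)$ for some $c_0>0$. Since $M=\exp(O(L))$, a union bound then covers all typical patterns. Choose $\eps,\delta>0$ with
\[
b+4\eps<1,\qquad m(1+b+\eps)^r+g(b+4\eps)^r<\gamma-2\delta.
\]

\emph{Step 1: active neurons.} Let $i\in U\subset S$ with $|S\setminus U|\le aL$. Then $Z_i(U)\ge F_i(U,U)$. By \eqref{eq:meanF}, the second inequality in \eqref{eq:cond} and Lemma~\ref{lem:conc}, we have $r!F_i(U,U)>h$ except with probability at most $2\exp(-c_1L^r)$, where $c_1>0$. There are $\exp(O(L))$ pairs $(U,i)$, and $r\ge2$. So, outside an event of the required probability, monotonicity gives
\begin{equation}\label{eq:contains}
T(\sigma)\supset S\qquad\text{for all }\sigma\in\mathcal B_{a,b}(S).
\end{equation}

\emph{Step 2: large overlaps.} Let $\mathcal U$ be the family of sets $U\supset S$ with $|U\setminus S|\le(b+\eps)L$. It has at most $\exp((b+\eps+o(1))L^2)$ members. Lemma~\ref{lem:excess} applies with $J=0$, and $(1-\eps)(b+3\eps)\ge b+2\eps$. We may therefore assume that
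\[
D_0(U)\le(b+3\eps)L\qquad\text{for all }U\in\mathcal U.
\]
Given $U\in\mathcal U$, call $\nu\ge2$ \emph{heavy} if $X_\nu>n+n/\eps$. Then
\[
\sum_{\nu\text{ heavy}}X_\nu\le(1+\eps)D_0(U)\le(b+4\eps)L<|U|.
\]
Choose $P_U\subset U$ of cardinality $\sum_{\nu\text{ heavy}}X_\nu$ that contains $\xi^\nu\cap U$ for every heavy $\nu$. We claim that
\begin{equation}\label{eq:dom}
Z_i(U)\le F_i(U,P_U)+O(L)\qquad\text{for all }i\in U\setminus S.
\end{equation}
The pattern $\xi^1$ does not contribute, and the patterns with $X_\nu=n$ are counted by the $C_e$. At most $D_0(U)$ patterns have $n<X_\nu\le n+n/\eps$, and each adds $O(1)$ to the field. Heavy patterns affect only weights with $e\subset P_U$. This proves \eqref{eq:dom} in the Willshaw model, and in Amari's model if $i\notin P_U$. In Amari's model with $i\in P_U$, the heavy patterns add at most
\[
\sum_{\nu\text{ heavy}}\binom{X_\nu-1}{r}\le\binom{|P_U|-1}{r}.
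\]
The right side is the number of sets $e$ with $i\in e\subset P_U$, so \eqref{eq:dom} holds again.

\emph{Step 3: inactive neurons.} Consider deterministic triples $(U,P,I)$ with $U\in\mathcal U$, $P\subset U$, $|P|\le(b+4\eps)L$ and $\emptyset\ne I\subset U\setminus S$. There are at most $\exp(L^2)$ of them. Call a triple \emph{bad} if $r!F_i(U,P)>(\gamma-\delta)L^r$ for all $i\in I$. By \eqref{eq:meanF}, $r!\,\EE F_i(U,P)\le(\gamma-2\delta)L^r$. Apply Lemma~\ref{lem:conc} to $n^{-1}\sum_{i\in I}F_i(U,P)$, which has weights $w_e=|e\cap I|/n$. We obtain
\begin{equation}\label{eq:bad}
\PP\bigl((U,P,I)\text{ is bad}\bigr)\le2\exp(-c_2|I|L^r),\qquad c_2=\frac{\delta^2}{n!\,(2\gamma+\delta)}.
\end{equation}
Put $k=1$ if $n\ge4$, and $k=\lceil2/c_2\rceil$ if $n=3$. By a union bound we may assume that no triple with $|I|=k$ is bad.

Let $\sigma\in\mathcal B_{a,b}(S)$, and suppose that $T(\sigma)\setminus S$ contains a set $I$ of size $k$. Then $U=S\cup\sigma\cup I$ belongs to $\mathcal U$, and $(U,P_U,I)$ is bad by monotonicity and \eqref{eq:dom}. This is excluded, so $|T(\sigma)\setminus S|<k$. Together with \eqref{eq:contains}, this gives $T(\sigma)=S$ when $n\ge4$.

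Let $n=3$. Only $\exp(O(L))$ triples have $|U\setminus S|\le k$, so by \eqref{eq:bad} we may assume that none of these is bad. The preceding argument with $|I|=1$ then gives $T(\sigma')=S$ for every $\sigma'\supset S$ with $|\sigma'\setminus S|<k$. Hence $T(S)=S$, and $T^2(\sigma)=S$ for all $\sigma\in\mathcal B_{a,b}(S)$.

\emph{Step 4: the converse.} Suppose that $\gamma>(m+g)(1-a)^r$. Let $\sigma$ be $S$ with a fixed set of $\lfloor aL\rfloor$ neurons removed. Apply Lemma~\ref{lem:field} to $U=\sigma\cup\{i\}$ for each $i\in[N]$. Its error term is $o(L^r)$, so whp $T(\sigma)=\emptyset$. The empty set is a fixed point, and thus $S$ is not attracting.

Suppose that $\gamma<m(1+b)^r+gb^r$. If $b=0$, Lemma~\ref{lem:field} shows that whp $T(S)\ne S$. Let $b>0$. Whp $|\xi^2\setminus S|\ge bL$. Condition also on such a $\xi^2$, fix $B\subset\xi^2\setminus S$ of size $\lfloor bL\rfloor$, and put $U=S\cup B$. Let the $C_e$ now count only the patterns $\nu\ge3$, which does not affect \eqref{eq:meanF} or Lemma~\ref{lem:conc}. Then $Z_i(U)\ge F_i(U,B)$ for $i\in B$, and $Z_i(U)\ge F_i(U,S)$ for $i\in S$. Each of these lower bounds has mean at least $(m(1+b)^r+gb^r-o(1))L^r/r!$. By Lemma~\ref{lem:conc}, whp $T(U)\supset U$. Hence $T^t(U)\supset U\supsetneq S$ for all $t$.
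\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Here $m=m(\lambda)$ and $g=g(\lambda)$, and we average over $S$. Put $d=|S|$, $K_d=\binom dr$ and $K_*=K_{\lfloor L\rfloor}$. Uniformly over typical sizes $d$,
\[
\log\frac{K_d}{K_{d-1}}=\log\frac d{d-r}=(1+o(1))\frac s{\sqrt L},
\]
which is both $O(1)$ and $o(s)$. Summing these increments and using the central limit theorem for $d$, we see that
\[
G:=s^{-1}\log(K_d/K_*)=(1+o(1))\frac{d-\lfloor L\rfloor}{\sqrt L}
\]
is asymptotically standard normal. (Set $G=0$ if $S$ is not typical.)

Passing to subsequences, we may assume that $\Delta/s\to\tau\in[0,\infty]$, and that either $s\to0$ or $\inf s>0$. Note that $s\asymp r/\sqrt L$ and $s\ge2/\sqrt L$. Let $\rho$ be the maximum of $L/K_d$ over typical $d$. Since $2\le r\le d-2$, we have $\rho\le3/L$. Also $K_d\ge(d/r)^r\ge\exp(c_3r)$ for some $c_3>0$. If $\inf s>0$, then $r$ is at least of order $\sqrt L$, and therefore
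\begin{equation}\label{eq:tiny}
e^{Cs}\bigl(\rho+N^{-1/5}\bigr)\to0\qquad\text{for every fixed }C.
\end{equation}
Put $\eta=10(\sqrt{mg\rho}+\rho)+N^{-1/5}m$. By Lemma~\ref{lem:field} and a union bound, whp
\begin{align*}
|Z_i(S)-mK_d|&\le\eta K_d&&\text{for all }i\notin S,\\
|Z_i(S)-(m+g)K_{d-1}|&\le\eta K_d&&\text{for all }i\in S.
\end{align*}

Let $\tau<\infty$. We have $g/m=e^\Delta-1$, and $1/m\le e^\Delta$ because $m+g\ge1$. Thus
\[
\eta/m\le10\Bigl(\sqrt{(e^\Delta-1)\rho}+e^\Delta\rho\Bigr)+N^{-1/5}.
\]
If $s\to0$, this is $O(\sqrt{s/L}+1/L)=o(s)$. If $\inf s>0$, it is $o(1)$ by \eqref{eq:tiny}. In both cases, whp
\[
Z_i(S)=\begin{cases}mK_*\,e^{s(G+o(1))}&\text{for all }i\notin S,\\ mK_*\,e^{s(G+\tau+o(1))}&\text{for all }i\in S,\end{cases}
\]
with error terms bounded by a deterministic null sequence. On this event every threshold $h\le0$ fails. For $h=r!\,mK_*e^{su}$, the probability that $T(S)=S$ is $\Phi(u)-\Phi(u-\tau)+o(1)$, uniformly in $u\in\mathbb R$. The main term is largest at $u=\tau/2$, where it equals $2\Phi(\tau/2)-1$.

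Let $\tau=\infty$. Now $\eta/(m+g)\le10(\sqrt\rho+\rho)+N^{-1/5}$. This is $O(s)$ if $s\to0$, and it is $o(e^{-Cs})$ for every $C$ if $\inf s>0$. Since $m/(m+g)=e^{-\Delta}$, in both cases there is a deterministic sequence $\omega\to\infty$ such that whp
\begin{align*}
Z_i(S)&\le(m+g)K_*\,e^{s(G-\omega)}&&\text{for all }i\notin S,\\
Z_i(S)&\ge(m+g)K_*\,e^{s(G-O(1))}&&\text{for all }i\in S.
\end{align*}
As $G$ is tight, the threshold $h=r!\,(m+g)K_*e^{-s\omega/2}$ gives $T(S)=S$ whp.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grow}]
We have $\lambda\sim\alpha^r$ and $M=\exp((\kappa+o(1))L^2)$. Put $H=h/r!$. For fixed $x>\kappa$ and integers $u=(x+o(1))L$, the Riemann sums $r^{-1}\sum_{j=0}^{r-1}\log((u-j)/L)$ converge to $\log\Gamma(x)$. Therefore
\begin{equation}\label{eq:riemann}
\binom ur=H\Bigl(\frac{\Gamma(x)}{\gamma}+o(1)\Bigr)^r.
\end{equation}

\emph{Part (1), sufficiency.} Since $\gamma>\Gamma(\kappa)$, there is $x>\kappa$ with $H\ge\binom{\lfloor xL\rfloor}{r}$. As $r\to\infty$, it follows that $H$ grows faster than every power of $L$.

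Assume \eqref{eq:condgrow}. For $i\in S$ and $\sigma\in\mathcal B_{a,b}(S)$, the pattern $\xi^1$ alone gives
\[
Z_i(\sigma)\ge\binom{|S|-\lfloor aL\rfloor-1}{r}>H.
\]
For inactive neurons it suffices to treat Amari's model, whose fields are the larger ones. Consider pairs $(U,i)$ with $U\supset S$, $|U\setminus S|\le bL+1$ and $i\in U\setminus S$. There are at most $\exp((b+o(1))L^2)$ of them. Put $b'=b+(\theta-1)\kappa<2$. By monotonicity and a union bound over these pairs, and over the $M$ patterns if $\theta=2$, it is enough to find $\eps>0$ such that
\begin{equation}\label{eq:goal}
\PP(Z_i(U)>H)\le3\exp\bigl(-(b'+\eps)L^2\bigr).
\end{equation}
Choose $\eps<1/4$ with $\Gamma(\kappa+b'+4\eps)<\gamma$. Since $\lambda\binom{|U|}n\le\lambda2^{3L}\le N^{O(1)}$, Lemma~\ref{lem:excess} applies for some fixed $J$. It gives $D_J(U)\le(b'+4\eps)L$ except with probability at most $2\exp(-(b'+\eps)L^2)$.

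The sequence $f(j)=\binom{r+j}{r}-1$ is convex with $f(0)=0$, and hence superadditive. Also $\binom{r+j}r\le2f(j)$ for $j\ge1$. So the patterns with $X_\nu>n+J$ contribute at most $2\binom{r+D_J(U)}{r}$ to $Z_i(U)$. On the above event this is $o(H)$, by \eqref{eq:riemann}.

The contributions $\binom{X_\nu-1}{r}\one\{i\in\xi^\nu,\ X_\nu\le n+J\}$ of the remaining patterns are independent and lie in $[0,n^J]$. Their total mean is at most $\lambda\binom{|U|-1}{r}$, which is $o(H)$ because $\alpha\Gamma(1+b)<\gamma$. By the Chernoff bound, their sum exceeds $H/2$ with probability at most $\exp(-H/(4n^J))\le\exp(-L^3)$. This proves \eqref{eq:goal}.

\emph{Part (1), converse.} Suppose first that $\alpha\Gamma(1+b)>\gamma$. Let $\sigma$ be $S$ with a fixed set of $\lfloor bL\rfloor$ neurons added. We have $m(\lambda)\ge\frac12\min(\lambda,1)$ and $\min(\alpha,1)\Gamma(1+b)>\gamma$. So $m(\lambda)\binom{|\sigma|-1}{r}/H\to\infty$. Since $Z_i\ge\widetilde Z_i$, Lemma~\ref{lem:field} gives $T(\sigma)=[N]$ whp. By monotonicity all later iterates equal $[N]$.

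Suppose next that $\alpha\Gamma(1+b)\le\gamma$ and $\gamma>\Gamma(1-a)$. Then $\alpha<1$, so $m(\lambda)+g(\lambda)\le2$. Let $\sigma$ be $S$ with a fixed set of $\lfloor aL\rfloor$ neurons removed. By Lemma~\ref{lem:field} and \eqref{eq:riemann}, whp all fields are $O(\binom{|\sigma|}{r}+L)=o(H)$, and $T(\sigma)=\emptyset$. In these two cases both $\mathcal A_1$ and $\mathcal A_2$ fail whp.

Suppose finally that $\Gamma(\theta\kappa+b)>\gamma$. Take $y=0$ if $\kappa=0$, and otherwise take $y>0$ slightly below $\min(\theta\kappa,1)$. Then $x=\min(y+b,1)$ satisfies $x>\kappa$ and $\Gamma(x)>\gamma$. Put $k=\lfloor yL\rfloor$ and $d_0=\lfloor L\rfloor$.

Since $\PP(|\xi^\nu|=d_0)\asymp L^{-1/2}$, whp at least $M/L$ of the patterns $\nu\ge2$ have size $d_0$. Given the sizes, these are independent uniform $d_0$-sets. Such a set meets a given set of typical size $d$ in exactly $k$ points with probability
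\[
\pi=\binom dk\binom{N-d}{d_0-k}\Big/\binom N{d_0}=\exp\bigl(-(y+o(1))L^2\bigr),
\]
and $\pi\to1$ if $y=0$. Thus $(M/L)^\theta\pi\to\infty$. If $\theta=1$, then whp one of these patterns $\xi^\nu$ meets $\xi^\mu:=\xi^1$ in exactly $k$ points. If $\theta=2$, consider the events $\{|\xi^\mu\cap\xi^\nu|=k\}$ for unordered pairs of these patterns. They are pairwise independent, because their probability given one member of the pair is constant. By Chebyshev's inequality, whp one of them occurs.

In either case, form $\sigma$ by adding $\min(\lfloor bL\rfloor,d_0-k)$ neurons of $\xi^\nu\setminus\xi^\mu$ to $\xi^\mu$. Then $\sigma\in\mathcal B_{a,b}(\xi^\mu)$ and $|\sigma\cap\xi^\nu|=(x+o(1))L$. By \eqref{eq:riemann}, the pattern $\xi^\nu$ alone forces $T(\sigma\cap\xi^\nu)\supset\xi^\nu$. So $T^t(\sigma)\supset\xi^\nu$ for all $t\ge1$. As $\xi^\nu\not\subset\xi^\mu$, the typical pattern $\xi^\mu$ is not attracting.

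\emph{Part (2).} Here $\kappa>0$ and $r!=((\kappa/e+o(1))L)^r$, so $0<H<1$. All neurons of $S$ stay active. Thus $T(S)=S$ if and only if no other pattern has at least $r$ neurons in $S$ and at least one outside $S$. The number of such patterns is binomial with mean
\[
(1+o(1))M\binom{|S|}{r}p^r=\frac NL\Bigl(\frac{\alpha e\,\Gamma(1)}{\kappa}+o(1)\Bigr)^r=\Bigl(\frac\alpha{\alpha_c}+o(1)\Bigr)^r.
\]
This tends to $0$ if $\alpha<\alpha_c$ and to $\infty$ if $\alpha>\alpha_c$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GB}]
Condition on $\xi^1$. Its active neurons have field exactly $K=\binom{l-1}{r}$. Fix an inactive neuron $i$. Call a set of $r$ blocks other than the block of $i$ \emph{missed} if no message contains $i$ and agrees with $\xi^1$ on all these blocks. Then $K-Z_i(\xi^1)$ is the number of missed sets.

If $M\ge(1+\eps)rc^n\log l$, the expected number of missed sets is at most $l^r(1-c^{-n})^{M-1}\to0$. So whp $i$ has the same field as the active neurons, and no threshold separates them.

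Let $M\le(1-\eps)rc^n\log l$ and $h=K-1$. By a union bound over messages and neurons, it suffices to show that a missed set exists except with probability $o(1/(Mlc))$. Note that $\log(Mlc)=O(r\log l)$.

Let $Y\sim\mathrm{Bin}(M-1,1/c)$ be the number of messages containing $i$. By the Chernoff bound,
\[
Y\le(1-\eps/2)\,rc^r\log l
\]
except with probability at most $\exp(-\delta rc^r\log l)=o(1/(Mlc))$, where $\delta=\delta(\eps)>0$. Condition on which messages contain $i$, and assume this bound. Their entries in the other blocks remain independent and uniform.

Among the other blocks choose $Q=\lceil\log^3l\rceil$ disjoint groups of $w=\lfloor(l-1)/Q\rfloor$ blocks each. Let $X$ be the number of missed sets inside one group. For two $r$-sets $A,A'$ with $|A\cap A'|=j$,
\[
\frac{\PP(A\text{ and }A'\text{ are missed})}{\PP(A\text{ is missed})^2}
=\Bigl(1+\frac{c^{j-2r}-c^{-2r}}{(1-c^{-r})^2}\Bigr)^Y.
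\]
This equals $1$ for $j=0$. For $1\le j\le r$ we have $rc^{j-r}\le j$, so the ratio is at most
\[
\exp\bigl((1-\eps/3)\,rc^{j-r}\log l\bigr)\le l^{(1-\eps/3)j}.
\]
The fraction of pairs $(A,A')$ with $|A\cap A'|=j$ is at most $(r^2/w)^j$. Since $r^2/w=l^{-1+o(1)}$,
\[
\frac{\EE X^2}{(\EE X)^2}\le1+\sum_{j\ge1}\Bigl(\frac{r^2\,l^{1-\eps/3}}{w}\Bigr)^j\le2.
\]
Hence $\PP(X>0)\ge1/2$. The groups are conditionally independent, so the probability that none contains a missed set is at most $2^{-Q}$. This is $o(1/(Mlc))$, because $r\log l=O(\log^2l)$.
\end{proof}

\begin{rem}
Theorems~\ref{thm:fixed} and \ref{thm:grow} do not decide the cases of equality in their conditions. Theorems~\ref{thm:opt} and \ref{thm:GB} concern stability only. The supremum in Theorem~\ref{thm:opt} runs over thresholds that do not depend on the input, as the dynamics \eqref{eq:model} requires.
\end{rem}

\end{document}
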